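\documentclass[leqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\ba}{{\boldsymbol\alpha}}
\newcommand{\bb}{{\boldsymbol\beta}}
\newcommand{\ib}{\mathfrak{b}}
\newcommand{\im}{\mathfrak{m}}
\newcommand{\ph}{\varphi}
\newcommand{\vt}{\vartheta}

\title{Identifiability of Mixtures of Iterated Gibbs and\\
Two-Parameter Poisson-Dirichlet Coagulations\footnote{\emph{Keywords and
phrases.} Coagulation-fragmentation, Gibbs partitions, hierarchical Dirichlet
process, identifiability of mixtures, two-parameter Poisson-Dirichlet.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
Pitman~(1999) showed that $PD(\alpha,\theta)$ coagulated by
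$PD(\beta,\theta/\alpha)$ is $PD(\alpha\beta,\theta)$, and Ho, James and
Lau~(2006) found further coagulations with an explicit outcome. This work treats
the inverse problem. A partition is coagulated repeatedly by laws whose
parameters are random and dependent, and only the law of the last partition is
known. For any finite number of extreme Gibbs levels with fixed indices in
$[0,1)$, we prove that this law determines the joint distribution of all the
parameters, with no moment or support condition. It therefore determines every
coagulation and fragmentation kernel along the way. Two such mixtures with
different fixed indices coincide only when a conditioned form of Pitman's identity
forces them to. For the hierarchical Dirichlet process, the law of one group
determines an arbitrary joint distribution of the depth and the concentrations. A
second theorem concerns Poisson-Dirichlet levels with $\alpha>0$ and
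$\theta/\alpha$ bounded by a constant. There the joint distribution of the depth,
the discounts and the concentrations is determined up to Pitman's identity, and
the result extends to a continuum of levels.
\end{quote}

\section{Introduction}
Let $P$ and $Q$ be laws of ranked sequences of nonnegative masses with sum one.
Following Kingman, we identify them with laws of exchangeable partitions of
$\{1,2,\ldots\}$, and so with their exchangeable partition probability
functions~(EPPF). List the blocks of a $P$ partition by their least elements and
merge them according to an independent $Q$ partition. The resulting law is $P$
\emph{coagulated} by $Q$, written $P\circ Q$. The operation is associative and
corresponds to composing independent species sampling distribution functions; see
Pitman~(2006, ch.~5). For the two-parameter Poisson-Dirichlet laws, Theorem~12 of
Pitman~(1999) gives
\begin{equation}\label{pit}
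PD(\alpha,\theta)\circ PD(\beta,\theta/\alpha)=PD(\alpha\beta,\theta),
\qquad 0<\alpha<1,\quad 0\le\beta<1,\quad \theta>-\alpha\beta,
\end{equation}
together with the fragmentation that reverses this coagulation.

Ho, James and Lau~(2006) asked for the outcome and the reverse kernel of other
coagulations. Using Cauchy-Stieltjes transforms, they found both when
$P=PD(\alpha,\theta)$ and $Q$ is a suitably tempered Poisson-Kingman law. They
observed that a Dirichlet law $P$ escapes this method, and that a coagulation is
the law of a single group in a hierarchical model such as that of Teh, Jordan,
Beal and Blei~(2006). Later, Ho, James and Lau~(2025) wrote stable Gibbs laws as
coagulations of two Gibbs laws with \emph{dependent} parameters. Dependent random
parameters also arise whenever a hierarchy is given a hyperprior.

One would like to know how many identities of this kind remain to be found.
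Consider a diagram of any length,
\begin{equation}\label{diagram}
X_1\ \underset{FRAG}{\overset{COAG}{\rightleftarrows}}\ X_2\
\underset{FRAG}{\overset{COAG}{\rightleftarrows}}\ \cdots\
\underset{FRAG}{\overset{COAG}{\rightleftarrows}}\ X_d ,
\end{equation}
in which the parameters of $X_1$ and of the $d-1$ coagulating laws have a joint
distribution $M$. Does the law of $X_d$ alone determine $M$, and with it the whole
diagram? In this paper we prove the following.
\begin{enumerate}
\item[(a)] The answer is yes, for every $d$ and every $M$, when the levels are
extreme Gibbs laws with fixed indices in $[0,1)$ (Theorem~\ref{main}).
\item[(b)] All coincidences between two such mixtures with different fixed
indices come from conditioning~\eqref{pit} (Theorem~\ref{split}). For
hierarchical Dirichlet processes, any joint law of the depth and the
concentrations is determined (Theorem~\ref{words}).
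\item[(c)] For levels $PD(\alpha_j,\theta_j)$ with $\alpha_j>0$ and
$\theta_j/\alpha_j$ at most a fixed constant, the depth and the discounts
$\alpha_j$ may have arbitrary distributions too. The mixing law is determined up
to~\eqref{pit}, even with a continuum of levels (Theorem~\ref{paths}).
\end{enumerate}

The case $d=1$ of (a) belongs to the theory of Gnedin and Pitman~(2006), where the
parameter is read from the growth of the number of blocks. No such law of large
numbers is available in general. Indeed, all Poisson-Dirichlet hierarchies with
the same positive product of discounts are mutually absolutely continuous. Note
also that identifiability of mixtures, in the sense of Teicher~(1961), is much
stronger than identifiability of nonrandom parameters. It fails for the Dirichlet
densities on a simplex [see Nguyen and Gupta~(2026)], and Section~7 shows that it
fails for very simple coagulations.

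Our main tool is a transform that expresses the EPPF through products of Taylor
coefficients of a composition of power and logarithmic maps. These coefficients
generate a subalgebra of a polynomial ring. We show that it is large enough to
reveal $M$ on samples with at least logarithmically many blocks, up to certain
polynomial factors. A rational approximation argument then removes both
restrictions.

Related work includes Bertoin and Pitman~(2000) on stable subordination,
James~(2025) on dualities for general subordinators, and Wood et al.~(2009), who
use~\eqref{pit} to shorten deep hierarchies. Camerlenghi et al.~(2019) and
Bassetti, Casarin and Rossini~(2020) compute partition laws of hierarchical
models from their levels, which is the direction opposite to ours.

\section{Construction of Mixed Gibbs Hierarchies}
\subsection{Gibbs laws}
Write $(a)_n=a(a+1)\cdots(a+n-1)$, and let $K_n$ be the number of blocks that
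meet $\{1,\ldots,n\}$. A Gibbs law of index $\alpha\in[0,1)$ has EPPF
$V_{n,k}\prod_{i=1}^k(1-\alpha)_{n_i-1}$, where $n=\sum n_i$, $V_{1,1}=1$ and
\begin{equation}\label{rec}
V_{n,k}=(n-\alpha k)V_{n+1,k}+V_{n+1,k+1}.
\end{equation}
For $0<s<\infty$ put $G_0(s)=PD(0,s)$. For $\alpha>0$ let $G_\alpha(s)$ be
$PD(\alpha,0)$ conditioned on its \emph{diversity} $\lim K_n/n^\alpha$ being $s$.
We use the following facts from Pitman~(2003) and Gnedin and Pitman~(2006). Apart
from the two trivial partitions, the $G_\alpha(s)$ are the extreme Gibbs laws of
index $\alpha$. Their weights $V_{n,k}(s)$ are bounded and continuous in $s$. Under
$G_\alpha(s)$, almost surely,
\begin{equation}\label{lln}
K_n/n^\alpha\to s\quad(\alpha>0),\qquad\qquad K_n/\log n\to s\quad(\alpha=0).
\end{equation}

\subsection{Hierarchies and their types}
An \emph{index vector} is an element $\ba=(\alpha_1,\ldots,\alpha_d)$ of
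$[0,1)^d$, $d\ge1$. For a finite signed measure $M$ on $(0,\infty)^d$ define
\[
R_\ba(M)=\int G_{\alpha_1}(s_1)\circ\cdots\circ G_{\alpha_d}(s_d)\,M(ds).
\]
When $M$ is a probability measure, this is the law of $X_d$ in~\eqref{diagram}.

Put $E_0(r)=r$. Let $E_j=E_{j-1}^{\alpha_j}$ if $\alpha_j>0$ and
$E_j=\log E_{j-1}$ if $\alpha_j=0$. As $r\to\infty$, $E_j(r)$ is asymptotic to a
positive multiple of $(\log^{(\ell_j)}r)^{a_j}$. Here $\log^{(\ell)}$ is the
$\ell$-fold iterated logarithm, $\ell_j$ counts the zeros among
$\alpha_1,\ldots,\alpha_j$, and $a_j\in(0,1]$ is the product of those of these
indices that follow the last zero. We call $(\ell_d,a_d)$ the \emph{type} of
$\ba$. By~\eqref{lln}, $K_n/E_d(n)$ has a positive finite limit under
$R_\ba(M)$. The type is therefore almost surely a function of the partition.

To \emph{split} an entry $\alpha\beta$, where $0<\alpha<1$ and $0\le\beta<1$, is
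to replace it by the two entries $\alpha,\beta$. Order the pairs $(\ell,a)$ by
growth rate. A pair strictly between $(\ell_{j-1},a_{j-1})$ and $(\ell_j,a_j)$ has
the form $(\ell_{j-1},a_{j-1}\alpha)$ with $\alpha_j<\alpha<1$, so it can be
inserted by splitting $\alpha_j$. An index vector is determined by its sequence of
pairs. Hence finitely many index vectors of the same type have a \emph{common
refinement}, which is reached from each of them by splitting.

\section{Transforms for Hierarchies}
In this section and the next, $\ba$ and $M$ are fixed.

\subsection{A transform for the weights}
Let $\Rc$ be the space of rational functions of $\theta$ that are bounded at
infinity and have only simple poles, all at negative integers. It contains the
weights of $PD(\alpha,\theta)$,
\[
v^\alpha_{n,k}(\theta)=\frac{(\theta+\alpha)(\theta+2\alpha)\cdots
(\theta+(k-1)\alpha)}{(\theta+1)_{n-1}},\qquad 1\le k\le n .
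\]
For fixed $n$ these form a basis of the members of $\Rc$ with poles among
$-1,\ldots,1-n$, and they satisfy~\eqref{rec}. So there is a unique linear
functional $\langle\cdot\rangle_{\alpha,s}$ on $\Rc$ that sends $v^\alpha_{n,k}$ to
$V_{n,k}(s)$. For $\alpha=0$ it is evaluation at $s$. Regard $\Rc^{\otimes d}$ as a
space of functions of $(\theta_1,\ldots,\theta_d)$, and define a linear functional
on it by
\[
\Lambda\Big(\prod_ju_j(\theta_j)\Big)
=\int\prod_j\langle u_j\rangle_{\alpha_j,s_j}\,M(ds).
\]

\subsection{A transform for the EPPF}
For $y\in\C$ let
\[
\ph_{\alpha,y}(z)=\sum_{n\ge1}(1-\alpha)_{n-1}y^{n-1}\frac{z^n}{n!}
=\frac{1-(1-yz)^\alpha}{\alpha y}.
\]
This equals $-y^{-1}\log(1-yz)$ if $\alpha=0$, and $z$ if $y=0$. The counterpart
of~\eqref{pit} is
\begin{equation}\label{germ}
\ph_{\beta,\alpha y}\circ\ph_{\alpha,y}=\ph_{\alpha\beta,y},\qquad\alpha>0 .
\end{equation}
For $x\in\C^d$ put
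\[
f_x=\ph_{\alpha_d,x_d}\circ\cdots\circ\ph_{\alpha_1,x_1},\qquad
f_x(z)=\sum_{n\ge1}F_n(x)\frac{z^n}{n!}.
\]
Let $B=\C[x_1,\ldots,x_d]$, and let $B_m$ be the space of forms of degree $m$.
Then $F_1=1$ and $F_n\in B_{n-1}$. Let $A^{(k)}$ be the span of the products
$F_{n_1}\cdots F_{n_k}$. These spaces increase with $k$ to a subalgebra $A$ of $B$.

For $k\ge1$ define a linear functional $L_k$ on $B$ by
\[
L_k(x^m)=\Lambda\Big(\prod_jv^{\alpha_j}_{k_{j-1},k_j}(\theta_j)\Big),\qquad
k_j=k+m_{j+1}+\cdots+m_d .
\]
Let $\pi$ be a partition with block sizes $n_1,\ldots,n_k$. By Fa\`a di Bruno's
formula, $\prod F_{n_i}$ is a sum over the chains of successively coarser
partitions $\pi_0,\ldots,\pi_d=\pi$ that start from singletons. Step $j$ of a chain
contributes $x_j^{|\pi_{j-1}|-|\pi_j|}$, and also $(1-\alpha_j)_{i-1}$ for each
block of $\pi_j$ formed from $i$ blocks of $\pi_{j-1}$. Applying $L_k$ turns each
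term into the mass of its chain under $M$. Thus
\begin{equation}\label{eppf}
\text{the EPPF of $R_\ba(M)$ at $(n_1,\ldots,n_k)$ is }
L_k(F_{n_1}\cdots F_{n_k}).
\end{equation}

Let $I=\{j<d:\alpha_j>0\}$, and put $\Delta_j=x_{j+1}-\alpha_jx_j$ for $j\in I$.
For a multi-index $e=(e_j)_{j\in I}$ set $e_j=0$ off $I$, and let
\[
h_j=e_{j-1}+e_j,\qquad
q_e=\prod_{j\in I}\prod_{i=0}^{e_j-1}(\theta_j-\alpha_j\theta_{j+1}-i\alpha_j).
\]
The polynomial $q_e$ has degree $h_j$ in $\theta_j$. We have
\begin{equation}\label{delta}
L_k(\Delta^ex^m)=\Lambda\Big(q_e\prod_jv^{\alpha_j}_{n_j,k_j}(\theta_j)\Big),
\quad\text{with } k_d=k,\ \ n_j=k_j+m_j+h_j,\ \ k_{j-1}=n_j-e_{j-1}.
\end{equation}
For $e=0$ this is the definition of $L_k$. The step from $e_j$ to $e_j+1$ is the
identity
\[
v_{n+1,k+1}\,\tilde v_{n'+1,k'}-\alpha_jv_{n+1,k}\,\tilde v_{n',k'}
=\big(\theta_j-\alpha_j\theta_{j+1}-(n'-k)\alpha_j\big)\,
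v_{n+1,k}\,\tilde v_{n'+1,k'},
\]
where $v=v^{\alpha_j}(\theta_j)$, $\tilde v=v^{\alpha_{j+1}}(\theta_{j+1})$ and
$(n,k,n',k')=(n_j,k_j,n_{j+1},k_{j+1})$.

\subsection{Properties of the maps $f_x$}
Let $\T=(\C\setminus\{0\})^d$. A \emph{break} of $x\in\T$ is an index $j<d$ with
$x_{j+1}\ne\alpha_jx_j$. The next lemma is an elementary relative of the freeness
theorems of Cohen~(1995) and Panazzolo~(2018) for translations and power maps.

\begin{lem}\label{geom}
\begin{enumerate}
\item[(i)] If $x\ne0$, then $f_x$ is not a polynomial.
\item[(ii)] On $\T$ the map $x\mapsto f_x$ is injective, and its derivative in any
nonzero direction is a nonzero series.
\item[(iii)] If $x\in\T$ has $p$ breaks, then $f_x$ is not a composition of fewer
than $p+1$ maps $\ph_{\beta,y}$ with $0\le\beta<1$ and $y\in\C$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x\in\T$. Put $g_0(z)=z$, $g_j=\ph_{\alpha_j,x_j}\circ g_{j-1}$ and
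$w_j=1-x_jg_{j-1}$. The function $w_j$ has countably many zeros in the maximal
star-shaped domain of $g_{j-1}$. By induction, all the $g_j$ continue analytically
along all but countably many rays from $0$. We claim that along such a ray, as
$r=|z|\to\infty$,
\begin{equation}\label{asym}
g_j=c_jE_j(r)+b_j+o(1),\quad c_j\ne0,\qquad
b_j=\frac1{\alpha_jx_j}\ \text{ if }\alpha_j>0,\qquad
c_j=-\frac1{x_j}\ \text{ if }\alpha_j=0 .
\end{equation}
Indeed, the expansion of $g_{j-1}$ gives
$\log w_j=\log E_{j-1}+\text{const}+O(1/E_{j-1})$ for the continuous branch of the
logarithm. This yields the expansion of $g_j$, because $\alpha_j<1$.

Hence $f_x$ is unbounded and $o(r)$ along the ray. This proves (i), after deleting
any zero coordinates of $x$. Also~\eqref{asym} shows that $f_x$ determines $x_d$,
since two points of $\T$ have a common admissible ray. Cancelling
$\ph_{\alpha_d,x_d}$ and repeating gives injectivity.

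Let a dot denote the derivative in a direction $\xi\ne0$. Then
\[
\dot g_j=-\frac{\xi_j}{x_j}\,g_j-\frac{w_j^{\alpha_j}}{x_j}\,\frac{\dot w_j}{w_j}.
\]
If $\dot g_{j-1}=\text{const}\cdot E_{j-1}+O(1)$, then
$\dot w_j/w_j=\text{const}+O(1/E_{j-1})$. By induction
$\dot g_j=c_j'E_j+b_j'+o(1)$, where $b_j'=-\xi_j/(\alpha_jx_j^2)$ if $\alpha_j>0$
and $c_j'=\xi_j/x_j^2$ if $\alpha_j=0$. For the largest $j$ with $\xi_j\ne0$ we get
$\dot g_j\ne0$. The chain rule gives $\dot f_x\ne0$, which proves (ii).

For (iii), take a second representation of $f_x$ and discard its identity factors.
By~\eqref{asym} its index vector has the type of $\ba$. Pass to a common
refinement by means of~\eqref{germ}. This neither creates nor removes breaks. By
(ii) the two refined parameter vectors agree. So the second representation has $p$
breaks, and therefore at least $p+1$ factors.
\end{proof}

By (i), finitely many of the forms $F_n$, $n\ge2$, have $0$ as their only common
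zero. Hence $B$ is a finite module over the algebra that they generate. It follows
that $B$ is a finite $A$-module, and that $A=\C[F_2,\ldots,F_r]$ for some $r\ge2$.
The proof of the next lemma uses a degree argument in the manner of
Kolchin~(1959).

\begin{lem}\label{few}
Suppose that $\ib$ is an ideal of $B$, $c\in B$ and $cB\subset A+\ib$. Then there is
a constant $C$ such that $cB_m\subset A^{(k)}+\ib$ whenever $k\ge C\log(m+2)$.
\end{lem}

\begin{proof}
Write $F_{r+1}=\Phi(F_2,\ldots,F_r)$. By homogeneity we may take $\deg\Phi\le r$.
Each family $\{\ph_{\alpha,y}:y\in\C\}$ is preserved by
$\ph\mapsto\ph(a\,\cdot)/a$ and, for small $z_0$, by
$\ph\mapsto(\ph(z_0+\cdot)-\ph(z_0))/\ph'(z_0)$. Therefore the second operation
sends $f_x$ to some $f_{x'}$. Consequently every $f=f_x$ satisfies, near $0$,
\begin{equation}\label{ode}
(f')^{r-1}f^{(r+1)}-(f')^r\,\Phi\big(f''/f',\ldots,f^{(r)}/f'\big)=0 .
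\end{equation}
Let $D\ge1$, and suppose that $F_n(x)=0$ for $D<n\le rD+1$. Let $p$ be the Taylor
polynomial of $f_x$ of degree $D$. The left side of~\eqref{ode} at $p$ is a
polynomial of degree at most $r(D-1)$. It is $O(z^{r(D-1)+1})$, because
$f_x-p=O(z^{rD+2})$. So $p$ solves~\eqref{ode}, with the same initial data as
$f_x$. As $p'(0)=1$, uniqueness gives $f_x=p$, and then $x=0$ by
Lemma~\ref{geom}(i).

Thus $F_{D+1},\ldots,F_{rD+1}$ have no common zero but $0$. Their ideal contains a
regular sequence of $d$ forms of degree $rD$, and hence all forms of degree greater
than $d(rD-1)$ (Macaulay's bound). For $m\ge dr$ take
$D=\lfloor m/(dr)\rfloor\ge m/(2dr)$. Then
\[
cB_m=\sum_{i=D}^{rD}F_{i+1}\cdot cB_{m-i}.
\]
So one additional factor reduces the degree to at most $(1-1/(2dr))m$. After
$O(\log m)$ steps we reach the space $\sum_{i<dr}cB_i$. It has finite dimension, so
it lies in a fixed $A^{(k_0)}+\ib$.
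\end{proof}

\section{Gibbs Laws Coagulated By Gibbs Laws}
\subsection{Approximation from samples with many blocks}
Given $\alpha$ and an integer $\nu\ge0$, let
\[
W(N,N')=\operatorname{span}\{v^\alpha_{n,k}:k\ge N,\ k+\nu\le n\le N'\}.
\]

\begin{lem}\label{approx}
Let $0\le h\le\nu$, $k_0\ge1$ and $n_0\ge k_0+h$. Let $\lambda\ge4$ be an integer,
with $\lambda\alpha>1$ if $\alpha>0$. For large $N$ there are
$u_N\in W(N,N^\lambda)$ such that, for $0\le i\le h$, the numbers
$\langle\theta^iu_N\rangle_{\alpha,s}$ are bounded uniformly in $N$ and $s$, and
converge to $\langle\theta^iv^\alpha_{n_0,k_0}\rangle_{\alpha,s}$ for every $s$.
\end{lem}

\begin{proof}
Put $n=N^\lambda$, and suppose first that $\alpha>0$. Iterating~\eqref{rec} gives
$v_{n_0,k}=\sum_lw_k(l)v_{n,k+l}$ with $w_k(l)\ge0$. For a sequence $\chi$ put
\[
U_k[\chi]=\sum_l\chi(l)w_k(l)v_{n,k+l},\qquad
(\delta\chi)(l)=l\,(\chi(l)-\chi(l-1)).
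\]
With expectation taken under $G_\alpha(s)$,
\begin{equation}\label{cond}
\langle U_k[\chi]\rangle_{\alpha,s}
=V_{n_0,k}(s)\,\mathbb E[\chi(K_n-k)\mid K_{n_0}=k].
\end{equation}
For $k<n_0$ we have $(\theta+\alpha k)v_{n,k+l}=v_{n,k+l+1}-\alpha l\,v_{n,k+l}$.
Applying this to the expansion of $v_{n_0,k}$ shows that
$w_k(l-1)=w_{k+1}(l-1)+\alpha l\,w_k(l)$. Therefore
\[
(\theta+\alpha k)U_k[\chi]=U_{k+1}[\chi]-\alpha U_k[\delta\chi].
\]
So for $i\le h$, $\theta^iU_{k_0}[\chi]$ is a linear combination of the
$U_{k_0+p}[\delta^{p'}\chi]$ with $p+p'\le i$. The coefficients depend on neither
$\chi$ nor $n$.

Let $\eta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Take
$\chi_N(l)=\eta(l/N)-\eta(4l/n)$ and $u_N=U_{k_0}[\chi_N]$. Since $\chi_N$ is
supported in $[N,n/2]$, we have $u_N\in W(N,n)$ for large $N$. The operator
$\delta^i$ is a linear combination of the operators $l(l-1)\cdots(l-p+1)\nabla^p$,
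$p\le i$, where $\nabla$ is the backward difference. Hence $\delta^i\chi_N$ is
bounded uniformly in $N$. It agrees with $\delta^i1$ on $[2N+i,n/4]$, an interval
that contains $K_n-k$ with probability tending to one, by~\eqref{lln}. As
$U_{k_0}[1]=v_{n_0,k_0}$, the claim follows from~\eqref{cond}.

For $\alpha=0$ we use a rational analogue of the Fej\'er kernel. Choose disjoint
sets of integers $S_0,\ldots,S_N$ in $[n/2,n)$ with $|S_0|=\nu$ and
$|S_j|=\lfloor n/(4N)\rfloor$ for $j\ge1$. For $j\ge1$ put
\[
c_j=\sum_{p\in S_j}p^{-1/2}\ge\frac N8,\qquad
\omega_j(\theta)=\frac{\sin^2\big(\sum_{p\in S_j}\arctan\sqrt{\theta/p}\,\big)}
{c_j^2\,\theta}
=\frac{\big(\operatorname{Im}\prod_{p\in S_j}(\sqrt p+\mathrm i\sqrt\theta)\big)^2}
{c_j^2\,\theta\prod_{p\in S_j}(p+\theta)} .
\]
Then $\omega_j\in\Rc$, its poles lie in $-S_j$, and $\omega_j(0)=1$. For $\theta>0$
we have $0\le\omega_j\le\min\{1,64/(N^2\theta)\}$. Take
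\[
u_N=v_{n_0,k_0}\prod_{p\in S_0}\frac p{p+\theta}\prod_{j=1}^N(1-\omega_j).
\]
This function has simple poles among $-1,\ldots,1-n$, vanishes to order at least
$N$ at $0$, and is $O(\theta^{-\nu})$ at infinity. Hence it lies in $W(N,n)$. On
$(0,\infty)$ the ratio $u_N/v_{n_0,k_0}$ takes values in $[0,1]$ and tends to $1$,
while $\theta^iv_{n_0,k_0}$ is bounded.
\end{proof}

\begin{lem}\label{prop}
Suppose that, for some $e$, $\nu_0$ and $C$, we have $L_k(\Delta^ex^m)=0$ whenever
$\min_jm_j\ge\nu_0$ and $k\ge C\log(|m|+2)$. Then
\begin{equation}\label{vanish}
\Lambda\Big(q_e\prod_jv^{\alpha_j}_{n_j,k_j}(\theta_j)\Big)=0
\end{equation}
for all $k_j\ge1$ and $n_j\ge k_j+h_j$. In particular $L_k(\Delta^eB)=0$ for every
$k$.
\end{lem}

\begin{proof}
Define the spaces $W_j$ with $\alpha=\alpha_j$ and $\nu=\nu_0+\max_jh_j$. Choose
one $\lambda$ that suits every $\alpha_j$ in Lemma~\ref{approx}. Put
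$N_j=N^{\lambda^{d-j}}$, with $N$ so large that $N_d\ge C\log(N_0+2)$. By
\eqref{delta}, where $|m|\le n_1$, equation~\eqref{vanish} holds provided that
\begin{equation}\label{linked}
k_d\ge N_d,\qquad n_1\le N_0,\qquad n_j\ge k_j+\nu\ \ (j\ge1),\qquad
k_{j-1}=n_j-e_{j-1}\ \ (j\ge2).
\end{equation}

We first remove the last constraint. For any $1\le k_*\le N$,
\begin{equation}\label{column}
W(N,N')\subset\operatorname{span}\{v_{n,k_*}:k_*+\nu\le n\le N'\}.
\end{equation}
Indeed, the right side consists of the products of $v_{N',k_*}$ with polynomials of
degree at most $N'-k_*-\nu$, and each generator of the left side has this form.

Now take a product of generators of the spaces $W_j(N_j,N_{j-1})$. Its last factor
has $k_d\ge N_d$ and $n_d\le N_{d-1}$. Expand factor $d-1$ by~\eqref{column} with
$k_*=n_d-e_{d-1}$. In each resulting term expand factor $d-2$ with
$k_*=n_{d-1}-e_{d-2}$, and continue in this way. Every term finally
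satisfies~\eqref{linked}. Therefore $\Lambda(q_e\prod_ju_j(\theta_j))=0$ for all
$u_j\in W_j(N_j,N_{j-1})$.

Given any $k_j\ge1$ and $n_j\ge k_j+h_j$, let $u_j$ be the approximant to
$v^{\alpha_j}_{n_j,k_j}$ from Lemma~\ref{approx}, with $h=h_j$ and with $N_j$ in
place of $N$. Expand $q_e$ in monomials and let $N\to\infty$. Bounded convergence
with respect to $|M|$ gives~\eqref{vanish}. The last assertion follows
from~\eqref{delta}.
\end{proof}

\subsection{Recovery of the diagram}
\begin{thm}\label{main}
Let $d\ge1$ and $\ba\in[0,1)^d$ be fixed.
\begin{enumerate}
\item[(i)] If $M$ is a finite signed measure on $(0,\infty)^d$ and $R_\ba(M)=0$,
then $M=0$.
\item[(ii)] If $M$ is a probability measure, then the law $R_\ba(M)$ of $X_d$
determines $M$. Hence it determines the joint law of $(X_1,\ldots,X_d)$ and all the
kernels in~\eqref{diagram}.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to prove (i). By~\eqref{eppf}, $L_k$ vanishes on $A^{(k)}$. Let $\ib$ be
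the ideal generated by those monomials $\Delta^e$ for which $L_k(\Delta^eB)=0$ for
all $k$, with $\ib=0$ if there are none. Every $L_k$ vanishes on $\ib$.

Suppose that $1$ is not one of these monomials. Then the zero set $Z$ of $\ib$
contains $0$. For $x\in Z$ let $J(x)=\{j\in I:\Delta_j(x)=0\}$. Choose $x^*\in Z$
for which $J=J(x^*)$ has the fewest elements, and put
\[
c=x_1\cdots x_d\prod_{j\in I\setminus J}\Delta_j .
\]

Let $w\in Z$ with $c(w)\ne0$. We claim that $w$ is the only $x\in Z$ with $f_x=f_w$.
By minimality $J(w)=J$, so $w$ is a point of $\T$ with $d-1-|J|$ breaks. For
$x\in Z$, merge the factors of $f_x$ across all $j\in J(x)$ by~\eqref{germ}. This
leaves at most $d-|J|$ factors. If a coordinate of $x$ is zero, then so are all the
coordinates merged with it, and one of these factors is the identity. In that case
$f_x\ne f_w$ by Lemma~\ref{geom}(iii). If $x\in\T$, then Lemma~\ref{geom}(ii)
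applies. The claim follows.

Let $\im=\{a\in A:a(w)=0\}$. By the claim, the ideal $\im B+\ib$ has $w$ as its only
zero. By Lemma~\ref{geom}(ii), the differentials of the elements $F_n-F_n(w)$ of
$\im$ span the cotangent space at $w$. So $\im B+\ib$ is the maximal ideal of $w$ in
$B$. The finite $A$-module $B/(A+\ib)$ therefore equals its product with $\im$.
Nakayama's lemma gives $a\in A$ with $a(w)=1$ and $aB\subset A+\ib$.

The ideal $\{a\in B:aB\subset A+\ib\}$ contains $\ib$, and we have just shown that
$c$ vanishes on its zero set. By the Nullstellensatz it contains a power
$c^{\nu_0}$. Lemma~\ref{few} now gives $L_k(c^{\nu_0}B_m)=0$ for
$k\ge C\log(m+2)$. So Lemma~\ref{prop} applies to
$\Delta^e=\prod_{j\in I\setminus J}\Delta_j^{\nu_0}$, and this monomial belongs to
$\ib$. But it does not vanish at $x^*\in Z$, which is a contradiction.

Hence every $L_k$ is zero. Lemma~\ref{prop} with $e=0$ gives $\Lambda=0$. This says
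that
$\int G_{\alpha_1}(s_1)\otimes\cdots\otimes G_{\alpha_d}(s_d)\,M(ds)$ is the zero
measure on $d$-tuples of partitions. Its image under the limits in~\eqref{lln} is
$M$.
\end{proof}

\section{Hierarchies With Different Indices}
For $0<\alpha<1$ and $0\le\beta<1$, identity~\eqref{pit} has a conditioned form,
\begin{equation}\label{kernel}
G_{\alpha\beta}(s)=\int G_\alpha(s')\circ G_\beta(s'')\,\kappa(s;ds',ds'').
\end{equation}
If $\beta=0$, then $s''=s/\alpha$ and $s'$ is distributed as the diversity of
$PD(\alpha,s)$. If $\beta>0$, let $S'$ and $S''$ be the diversities of independent
$PD(\alpha,0)$ and $PD(\beta,0)$ partitions. Then $\kappa(s;\cdot)$ is the law of
$(S',S'')$ given $S''(S')^\beta=s$, computed from their continuous Mittag-Leffler
densities. Conditioning~\eqref{pit} with $\theta=0$ gives~\eqref{kernel} for almost
every $s$, and continuity gives it for every $s$. This is the dependent coagulation
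of Ho, James and Lau~(2025, Section~3).

When an entry of $\ba$ is split, apply $\kappa$ to the corresponding coordinate of
$M$. We call this \emph{splitting} $M$. By~\eqref{kernel} it leaves the law
$R_\ba(M)$ unchanged.

\begin{thm}\label{split}
Let $\ba$ and $\bb$ be index vectors, of any lengths, with mixing probability
measures $M$ and $M'$. Then $R_\ba(M)=R_\bb(M')$ if and only if $\ba$ and $\bb$
have the same type, and $M$ and $M'$ become equal when split to a common
refinement.
\end{thm}

\begin{proof}
Sufficiency follows from~\eqref{kernel}. Conversely, equal laws have equal types.
Split both measures to a common refinement and apply Theorem~\ref{main}.
\end{proof}

\subsection{Poisson-Dirichlet and Dirichlet hierarchies}
A \emph{word} is a sequence $w=((\alpha_j,\theta_j))_{1\le j\le d}$ with
$0\le\alpha_j<1$ and $\theta_j>-\alpha_j$. Its law is
\[
R_w=PD(\alpha_1,\theta_1)\circ\cdots\circ PD(\alpha_d,\theta_d).
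\]
The word is \emph{reduced} if there is no $j$ with $\alpha_j>0$ and
$\theta_{j+1}=\theta_j/\alpha_j$. Merging such a pair by~\eqref{pit} does not affect
this condition at the other junctions, so every word has a unique reduced form.

\begin{thm}\label{words}
\begin{enumerate}
\item[(i)] Let $\mathcal A$ be a countable set of index vectors with finitely many
of each type. A probability measure $\mu$ on the reduced words with index vector in
$\mathcal A$ is determined, among such measures, by $\int R_w\,\mu(dw)$.
\item[(ii)] Every probability measure $\mu$ on $\bigcup_{d\ge1}(0,\infty)^d$ is
determined by $\int PD(0,\theta_1)\circ\cdots\circ PD(0,\theta_d)\,d\mu$.
\end{enumerate}
\end{thm}

\begin{proof}
The type is a function of the partition, so we may treat one type at a time. Use
\eqref{pit} to split all words of that type to a common refinement $\ba$. This
gives a finite measure $\mu'$ on vectors $(\theta_1,\ldots,\theta_d)$, from which
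the corresponding part of $\mu$ is recovered by reduction. Each
$PD(\alpha_j,\theta_j)$ is a mixture of the laws $G_{\alpha_j}(s)$. So the given
mixture is $R_\ba(M)$ for a measure $M$ whose functional $\Lambda$ is integration
against $\mu'$. By Theorem~\ref{main} it determines the numbers
$\int\prod_j(\theta_j+n_j)^{-1}d\mu'$ for all $n_j\ge1$. These are the moments of the
continuous integrable function $y\mapsto\int\prod_jy_j^{\theta_j}d\mu'$ on
$(0,1)^d$. They determine this function, which is the Laplace transform of $\mu'$.

This proves (i). Part (ii) is a special case, because the zero vector of length $d$
has type $(d,1)$.
\end{proof}

\begin{rem}
The power tempered Linnik laws of Ho, James and Lau~(2006, Section~5.1) are
$PD(\alpha,\theta)\circ PD(0,\nu)$ with $\nu>\theta/\alpha$. These are reduced words
of length two. So for fixed $\alpha$ every mixture of them over $(\theta,\nu)$ is
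identifiable, and none is a mixture of Dirichlet laws.
\end{rem}

\section{$PD(\alpha,\theta)$ Hierarchies With Random Depth and Discounts}
\subsection{Paths}
Fix $C>0$. A \emph{path} consists of a duration $0<T<\infty$ and a measurable
function $\vt:[0,T]\to(-1,C]$ with $\operatorname{ess\,inf}\vt>-1$. Extending $\vt$ by zero,
we regard the paths as a Borel subset of $(0,\infty)\times L^1(0,\infty)$.

Take a Poisson process on $[0,T]\times(0,1)$ with intensity
$p^{-2}(1-p)^{\vt(t)}dt\,dp$. Start from singletons. At each point $(t,p)$, select
each block independently with probability $p$ and merge the selected blocks. Let
$R_\vt$ be the law of the partition at time $T$. Among $k+m$ blocks, a given set of
$m+1$ merges at rate $(m-1)!/(\vt(t)+k)_m$. The total rate of mergers among $k$
blocks is $\sum_{i=1}^{k-1}i/(\vt(t)+i)$. The case $\vt=0$ is the coalescent of
Bolthausen and Sznitman~(1998).

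These rates are the first order terms in $h$ of the EPPF of $PD(e^{-h},\vt(t))$. So
\eqref{pit} shows that $PD(e^{-t},\theta)$ solves the forward equation when
$\vt(t)=\theta e^t$. Consider a word $w$ with $\alpha_j>0$ and
$\theta_j/\alpha_j\le C$ for all $j$. By the Markov property $R_w=R_\vt$, where
\begin{equation}\label{wordpath}
\vt(t)=\theta_je^{t-t_{j-1}}\quad(t_{j-1}\le t<t_j),\qquad
t_j=-\log(\alpha_1\cdots\alpha_j),\qquad T=t_d .
\end{equation}
The reduced form of $w$ is read off from the maximal intervals on which
$e^{-t}\vt(t)$ is constant.

Two Poisson processes whose intensities are equivalent and at finite Hellinger
distance have equivalent laws [Takahashi~(1990)]. Since
$\iint((1-p)^{\vt(t)/2}-1)^2p^{-2}dt\,dp<\infty$, the law $R_\vt$ is equivalent to
$PD(e^{-T},0)$. In particular $\log K_n/\log n\to e^{-T}$ almost surely.

\subsection{Samples that consist mostly of singletons}
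Put $\Theta=\int_0^T\vt$ and $b(t)=\int_0^t\vt-\vt(t)$. Let $\mathcal G$ be the span
of the functions $e^{-rt}$, $r=1,2,\ldots$. For $g_1,\ldots,g_l\in\mathcal G$ define
\begin{equation}\label{sigma}
\sigma(\vt)=\int_{[0,T]^l}\prod_{i=1}^lg_i(t_i)\,
\prod_{i=1}^l\big(b(t_{(i)})-i+1\big)\,dt,
\end{equation}
where $t_{(1)}<\cdots<t_{(l)}$ are the ordered coordinates. Let $\sigma=1$ if $l=0$.

\begin{lem}\label{expand}
Fix $T$. There is a bounded, strictly positive function $c(\vt)$ with the following
property. For every $\sigma$ as in~\eqref{sigma} and all large $k$, some linear
combination of values of the EPPF of $R_\vt$, with coefficients that do not depend
on $\vt$, equals
\[
c(\vt)\,k^{\Theta}\big(\sigma(\vt)+O(1/k)\big),
\]
uniformly over paths of duration $T$.
\end{lem}

\begin{proof}
Work in the ring $\C[y_2,y_3,\ldots]$, with $\deg y_n=n-1$. Put $y_1=1$ and
$y(z)=\sum y_nz^n/n!$. Let $\partial_m$ be the derivation with
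$\partial_my(z)=y(z)^{m+1}/(m+1)!$. It lowers degrees by $m$, and $\partial_my_n$
enumerates the ways to split a block of size $n$ into $m+1$ blocks. Let
$\psi_t=\ph_{e^{-t},1}$, so that $\psi_0(z)=z$. Write $\Phi(\psi_t)$ for the value of
a polynomial $\Phi$ at $y=\psi_t$, and $\im_t$ for the ideal of polynomials that
vanish there.

Let $p_t$ be the EPPF at time $t$. On polynomials of degree at most $k$ define a
linear functional by
\[
H_{k,t}(y_{n_1}\cdots y_{n_k})=e^{(k-1)t}\frac{(n-1)!}{(k-1)!}\,
p_t(n_1,\ldots,n_k),\qquad n=\textstyle\sum n_i .
\]
The forward equation becomes
\begin{equation}\label{forward}
\frac d{dt}H_{k,t}(\Phi)=\sum_{i=1}^{k-1}\frac{\vt(t)}{\vt(t)+i}\,H_{k,t}(\Phi)
+\sum_{m\ge1}(m-1)!\,e^{-mt}\frac{(k)_m}{(\vt(t)+k)_m}H_{k+m,t}(\partial_m\Phi).
\end{equation}
Uniformly for $\theta\in(-1,C]$ we have
$\sum_{i=1}^{k-1}\theta/(\theta+i)=\theta\log k+\gamma(\theta)+O(1/k)$, where
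$\gamma$ is continuous and bounded above. Hence
\begin{equation}\label{single}
H_{k,T}(1)=c(\vt)k^\Theta(1+O(1/k)),\qquad c(\vt)=\exp\int_0^T\gamma(\vt(t))\,dt .
\end{equation}

Define two derivations,
\[
Y_t=\sum_m(m-1)!\,e^{-mt}\partial_m,\qquad Z_t=\sum_mm!\,e^{-mt}\partial_m .
\]
Given $\Phi$ and $u\le T$, let $\Phi_t$ solve $\frac d{dt}\Phi_t=-Y_t\Phi_t$ with
$\Phi_u=\Phi$. The map $\Phi\mapsto\Phi_t$ is a ring homomorphism and does not raise
degrees. When $\vt=0$ we have $H_{k,t}(\Phi)=\Phi(\psi_t)$, so~\eqref{forward} shows
that $\Phi_t(\psi_t)$ is constant. Thus $\Phi\in\im_u^l$ implies
$\Phi_t\in\im_t^l$.

Put $\bar H_{k,t}=H_{k,t}/H_{k,t}(1)$. Integrating~\eqref{forward} along $\Phi_t$
gives
\begin{equation}\label{duhamel}
\bar H_{k,u}(\Phi)=\Phi(\psi_u)+\sum_m(m-1)!\int_0^ue^{-mt}
\big[\rho_{k,m}(t)\bar H_{k+m,t}-\bar H_{k,t}\big](\partial_m\Phi_t)\,dt,
\end{equation}
where
\[
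\rho_{k,m}(t)=\frac{(k)_m}{(\vt(t)+k)_m}
\exp\sum_{i=0}^{m-1}\int_0^t\frac{\vt}{\vt+k+i}
=1+\frac{m\,b(t)}k+O(k^{-2}).
\]
By~\eqref{duhamel} and induction on $\deg\Phi$, the function
$k\mapsto\bar H_{k,u}(\Phi)$ extends holomorphically to a neighbourhood of
$k=\infty$, where it is bounded. The neighbourhood and the bound are uniform in $u$,
in $\vt$, and over bounded sets of polynomials of a given degree. So its expansions
in powers of $1/k$ have uniform remainders.

We claim that $\bar H_{k,u}(\Phi)=k^{-l}\sigma_{l,u}(\Phi)+O(k^{-l-1})$ for
$\Phi\in\im_u^l$, where
\begin{equation}\label{sigrec}
\sigma_{0,u}(\Phi)=\Phi(\psi_u),\qquad
\sigma_{l,u}(\Phi)=\int_0^u(b(t)-l+1)\,\sigma_{l-1,t}(Z_t\Phi_t)\,dt .
\end{equation}
For $l=0$, note that the integrand in~\eqref{duhamel} vanishes at $k=\infty$. For
$l\ge1$ we have $\partial_m\Phi_t\in\im_t^{l-1}$. By induction, the bracket
in~\eqref{duhamel} applied to $\partial_m\Phi_t$ equals
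\[
m\,(b(t)-l+1)\,\sigma_{l-1,t}(\partial_m\Phi_t)\,k^{-l}+O(k^{-l-1}).
\]
This proves the claim. It also shows that $\sigma_{l-1,t}$ vanishes on $\im_t^l$.

Now take $u=T$ and $\Phi=\Phi^1\cdots\Phi^l$ with each $\Phi^i\in\im_T$. Put
$g_i(t)=(Z_t\Phi^i_t)(\psi_t)$. Then
$Z_t\Phi_t\equiv\sum_ig_i(t)\prod_{j\ne i}\Phi^j_t$ modulo $\im_t^l$.
Iterating~\eqref{sigrec} shows that $\sigma_{l,T}(\Phi)$ is the
integral~\eqref{sigma}. By~\eqref{single}, $k^lH_{k,T}(\Phi)$ is the required linear
combination.

It remains to see that every $g\in\mathcal G$ arises in this way. The derivations
$\partial_m$ preserve the set of formal series $\Gamma(y(z))$. So the map
$\Phi\mapsto\Phi_t$, applied to each coefficient, sends $y(z)$ to such a series
$\Gamma_t(y(z))$, and $\Gamma_t\circ\psi_t=\psi_T$. With $a=e^{-t}$ and
$1-z=e^{-\zeta}$,
\[
\big(Z_t\Gamma_t(y(z))\big)(\psi_t)
=\frac{\psi_T'}{\psi_t'}\cdot\frac{-\log(1-a\psi_t)-a\psi_t}{a}
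=\exp(-e^{-T}\zeta)\sum_{r\ge1}\frac{r\,a^r\zeta^{r+1}}{(r+1)!}.
\]
The coefficient of $z^n/n!$ is the function $g$ that belongs to $y_n-y_n(\psi_T)$. It
is a polynomial in $a$ of exact degree $n-1$ with no constant term. These
polynomials span $\mathcal G$.
\end{proof}

\begin{thm}\label{paths}
Fix $0<C<\infty$.
\begin{enumerate}
\item[(i)] The map $\mu\mapsto\int R_\vt\,d\mu$ is injective on finite signed
measures on paths bounded above by $C$.
\item[(ii)] Let $w$ and $w'$ be random words, with no bound on their lengths, all of
whose letters satisfy $\alpha>0$ and $\theta/\alpha\le C$. Then
$\mathbb E R_w=\mathbb E R_{w'}$ if and only if their reduced forms have the same
distribution.
\end{enumerate}
\end{thm}

\begin{proof}
Part (ii) follows from (i) and~\eqref{wordpath}. Suppose that $\int R_\vt\,d\mu=0$
with $\mu\ne0$. The duration is a function of the partition, so after disintegrating
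we may take $T$ to be fixed. Then $\Theta$ is bounded. Let $\Theta^*$ be its
essential supremum under $|\mu|$. By Lemma~\ref{expand},
\begin{equation}\label{laplace}
\int k^{\Theta}c\,\sigma\,d\mu=O(k^{\Theta^*-1})
\end{equation}
for every $\sigma$. This holds for real $k\to\infty$ as well, since rounding $k$
produces an error of the same order.

Let $\mu'$ be the restriction of $c\,\mu$ to $\{\Theta>\Theta^*-1\}$. It is not zero.
The function
\[
z\mapsto\int e^{z(\Theta-\Theta^*+1)}\sigma\,d\mu'
\]
is entire of exponential type and bounded on the left half-plane.
By~\eqref{laplace} it is bounded on the positive axis too. The
Phragm\'en-Lindel\"of theorem makes it bounded, hence constant, and it tends to $0$
as $z\to-\infty$. So $\int\sigma\,d\mu'=0$ for every $\sigma$.

The functions $b$ are uniformly bounded, and the products $\prod g_i(t_i)$ span a
dense subspace of $L^1([0,T]^l)$. Therefore
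\[
\int\Big(\int_{t_1<\cdots<t_l}\Psi(t)\prod_{i=1}^l(b(t_i)-i+1)\,dt\Big)d\mu'=0
\]
for all $l\ge0$ and all integrable $\Psi$. By induction on $l$, the same holds with
$\prod_ib(t_i)$ in place of this product. So all joint moments of the bounded
variables $\int_0^Tbg$, $g\in L^\infty$, vanish under $\mu'$. The Volterra map
$\vt\mapsto b$ is an isomorphism of $L^1[0,T]$, so these variables generate the
Borel sets. Hence $\mu'=0$, which is a contradiction.
\end{proof}

\section{Some comments about other coagulations}
The theorems depend on the class of levels. Take distinct positive numbers
$w_1,\ldots,w_4$ with sum less than one, and a permutation $\pi$ of $\{1,2,3,4\}$.
Start from singletons. At step $j$, select each block with probability
$w_{\pi(j)}/(1-\sum_{i<j}w_{\pi(i)})$ and merge the selected blocks. The final
positive frequencies are the sums of the $w_i$ over the blocks of a random partition
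of $\{1,2,3,4\}$. There are $15$ such partitions and $24$ permutations, so two
different mixtures over $\pi$ have the same law. A further coagulation by $PD(0,1)$
removes the singletons and preserves the equality.

Negative indices must be excluded from Theorem~\ref{main} as well. The time
marginals of Kingman's coalescent are Gibbs laws of index $-1$, and they commute
under coagulation.

\begin{rem}
We do not know whether the bound $C$ in Theorem~\ref{paths} can be removed. Nor do
we know whether Theorem~\ref{split} extends to mixtures over infinitely many index
vectors of one type.
\end{rem}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item \textsc{Bassetti, F., Casarin, R. and Rossini, L.} (2020). Hierarchical species
sampling models. \emph{Bayesian Anal.} \textbf{15} 809--838.
\item \textsc{Bertoin, J. and Pitman, J.} (2000). Two coalescents derived from the
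ranges of stable subordinators. \emph{Electron. J. Probab.} \textbf{5}, no.~7.
\item \textsc{Bolthausen, E. and Sznitman, A.-S.} (1998). On Ruelle's probability
cascades and an abstract cavity method. \emph{Comm. Math. Phys.} \textbf{197}
247--276.
\item \textsc{Camerlenghi, F., Lijoi, A., Orbanz, P. and Pr\"unster, I.} (2019).
Distribution theory for hierarchical processes. \emph{Ann. Statist.} \textbf{47}
67--92.
\item \textsc{Cohen, S. D.} (1995). The group of translations and positive rational
powers is free. \emph{Quart. J. Math.} \textbf{46} 21--93.
\item \textsc{Gnedin, A. and Pitman, J.} (2006). Exchangeable Gibbs partitions and
Stirling triangles. \emph{J. Math. Sci.} \textbf{138} 5674--5685.
\item \textsc{Ho, M.-W., James, L. F. and Lau, J. W.} (2006). Coagulation
fragmentation laws induced by general coagulations of two-parameter
Poisson-Dirichlet processes. arXiv:math/0601608.
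\item \textsc{Ho, M.-W., James, L. F. and Lau, J. W.} (2025). Inverse clustering of
Gibbs partitions via independent fragmentation and dual dependent coagulation
operators. \emph{J. Appl. Probab.}, doi:10.1017/jpr.2025.28; arXiv:2211.11223.
\item \textsc{James, L. F.} (2025). Coagulation-fragmentation duality of infinitely
exchangeable partitions from coupled mixed Poisson species sampling models.
arXiv:2508.18668.
\item \textsc{Kolchin, E. R.} (1959). Rational approximation to solutions of algebraic
differential equations. \emph{Proc. Amer. Math. Soc.} \textbf{10} 238--244.
\item \textsc{Nguyen, H. D. and Gupta, M.} (2026). On the identifiability of Dirichlet
mixture models. arXiv:2603.21914.
\item \textsc{Panazzolo, D.} (2018). $PSL(2,\C)$, the exponential and some new free
groups. \emph{Quart. J. Math.} \textbf{69} 75--117.
\item \textsc{Pitman, J.} (1999). Coalescents with multiple collisions. \emph{Ann.
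Probab.} \textbf{27} 1870--1902.
\item \textsc{Pitman, J.} (2003). Poisson-Kingman partitions. In \emph{Statistics and
Science: A Festschrift for Terry Speed}, IMS Lecture Notes Monogr. Ser. \textbf{40}
1--34.
\item \textsc{Pitman, J.} (2006). \emph{Combinatorial Stochastic Processes}. Lecture
Notes in Math. \textbf{1875}. Springer.
\item \textsc{Takahashi, Y.} (1990). Absolute continuity of Poisson random fields.
\emph{Publ. Res. Inst. Math. Sci.} \textbf{26} 629--647.
\item \textsc{Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M.} (2006).
Hierarchical Dirichlet processes. \emph{J. Amer. Statist. Assoc.} \textbf{101}
1566--1581.
\item \textsc{Teicher, H.} (1961). Identifiability of mixtures. \emph{Ann. Math.
Statist.} \textbf{32} 244--248.
\item \textsc{Wood, F., Archambeau, C., Gasthaus, J., James, L. and Teh, Y. W.} (2009).
A stochastic memoizer for sequence data. \emph{Proc. 26th Int. Conf. Machine
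Learning} 1129--1136.
\end{list}
\end{document}
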